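# On the optimal success rate of closed-form maximum-entropy algorithms for random upper envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaffray's algorithm J finds the maximum-entropy probability consistent with a 2-monotone capacity, and algorithm G of Baroni and Vicig succeeds on a larger family. We ask how much further an exact algorithm can go when the input is the upper envelope of a fixed number $m\ge2$ of independent, uniformly distributed probabilities on $N$ atoms. As $N\to\infty$, algorithm J is correct with probability $e^{-\Theta(N)}$, and algorithm G with probability $\exp(-(m-1+o(1))N/\ln N)$. No algorithm using finitely many arithmetic operations, exponentials, logarithms and real roots of polynomials of degree at most $e^{cN}$, for a suitable $c=c(m)>0$, improves on the second exponent. This holds whatever the running time, and even if only the entropy value is required.

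**Keywords:** Capacities, Upper envelopes, Maximum entropy, Average-case lower bounds.

## 1 Introduction

The largest entropy of a probability consistent with a capacity is a standard measure of uncertainty. It can be computed exactly for belief functions [16] and for 2-monotone capacities [1, 12], by procedures related to Fujishige's for polymatroids [9]. Vu, Destercke and Pichon [20] recently showed that strongly polynomial time suffices in the 2-monotone case.

Contrary to a claim in [13], Jaffray's procedure, called *algorithm J*, may fail on general coherent upper probabilities. Baroni and Vicig [3] introduced *algorithm G*, which is correct on a strictly larger family. In their random experiments the success rates of J and G fall from 96.7% and 97.7% on four atoms to 10.7% and 15.4% on ten. This leaves open whether G is substantially better than J on large spaces, and whether a cleverer exact algorithm could stop the decline.

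We answer both questions for upper envelopes of a fixed number of independent uniform probabilities. In this model G succeeds exponentially more often than J. Its success probability still tends to zero, but its exponent is optimal, leading constant included, among all closed-form algorithms as defined in section 2. We are not aware of earlier results on these rates.

The closest impossibility results concern fixed log-linear models, whose maximum likelihood estimates may have high algebraic degree [2] or be inexpressible by radicals [10]. Duff [8] gives a Galois-theoretic framework for algorithms that extract roots of polynomials of bounded degree. In our problem the random input selects the model, through the constraints that are active at the optimum. We must therefore control the Galois group of that random model, with an error probability much smaller than the success probability of G.

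Section 2 states the result. Section 3 studies the rare inputs on which one of the generating probabilities is optimal. Section 4 describes the face containing the optimum, and section 5 shows that the faces found there admit no closed form unless they are vertices. Section 6 completes the proof and section 7 discusses its scope.

## 2 Algorithms and random envelopes

Let $\Omega=\{1,\dots,N\}$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$, and $\|x\|$ is the Euclidean norm. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise. The entropy is $H(p)=-p\cdot\ln p$.

Fix $m\ge2$. Let $P_1,\dots,P_m$ be independent and uniform on the probability simplex, and put
$$\overline P(S)=\max_j P_j(S),\qquad \mathcal M=\{p:\ p(\Omega)=1,\ p(S)\le\overline P(S)\ \ \forall S\subseteq\Omega\}.$$
Let $q$ be the maximizer of $H$ on $\mathcal M$.

**Definition of algorithms J and G.** Both start from $B=\emptyset$. At each iteration they select a set $A$ minimizing a ratio, assign the minimum to every atom of $A\setminus B$, and replace $B$ by $B\cup A$. They stop when $B=\Omega$. The ratios are
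$$\text{J: }\ \frac{\overline P(B\cup A)-\overline P(B)}{|A|}\quad(\emptyset\ne A\subseteq\Omega\setminus B),\qquad 
\text{G: }\ \frac{\overline P(A)-P_G(A\cap B)}{|A\setminus B|}\quad(A\not\subseteq B),$$
where $P_G$ sums the values already assigned. Ties are broken arbitrarily.

**Definition of closed-form algorithms.** A *closed-form algorithm of degree $D$* starts from the entries $P_{ji}$ and a countable set of real constants fixed in advance. It obtains each new number from earlier ones by one of the following steps:

- an arithmetic operation;
- an exponential, or the logarithm of a positive number;
- taking a real root of a nonzero polynomial of degree at most $D$ whose coefficients are already available.

It must produce its output in finitely many steps. The rule choosing the steps is unrestricted and may be randomized.

Such an algorithm can evaluate $\overline P$, extract real radicals of any order and solve linear programs. In particular J and G are closed-form algorithms.

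**Theorem 1** *Fix $m\ge2$ and let $N\to\infty$.*

*(a) Algorithm J returns $q$ with probability $e^{-\Theta(N)}$.*

*(b) Algorithm G returns $q$ with probability $\exp(-(m-1+o(1))N/\ln N)$.*

*(c) There is $c=c(m)>0$ such that every closed-form algorithm of degree at most $e^{cN}$ returns $q$ with probability at most $\exp(-(m-1+o(1))N/\ln N)$. The same bound holds for returning $H(q)$. The $o(1)$ term does not depend on the algorithm.*

We collect some notation for the proof. Constants may depend on $m$, and $N$ is always large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for some constant $c>0$. We use the representation $P_j=X_j/s_j$, where the $X_{ji}$ are independent standard exponential variables and $s_j=X_j(\Omega)$. Put
$$d_k=P_k-P_1,\qquad W=\operatorname{span}(d_2,\dots,d_m),\qquad \mu=\min_{j,i}P_{ji}.$$
Almost surely $\mu>0$. The constraint for $\Omega\setminus\{i\}$ gives $p_i\ge\mu$ on $\mathcal M$. By concavity, $q$ is characterized in $\mathcal M$ by
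$$(p-q)\cdot\ln q\ge0\qquad\forall p\in\mathcal M.\tag{1}$$

Call $S$ *tight* if $q(S)=\overline P(S)$. Let $V$ be the span of the indicators of the tight sets, and let $L=V^\perp$. Thus $L$ is the direction space of the smallest face of $\mathcal M$ containing $q$. By (1), $\ln q\in V$.

Choose tight sets $S_1,\dots,S_r$ whose indicators, together with $\mathbf 1_\Omega$, form a basis of $V$. Choose also indices $j_a$ with $\overline P(S_a)=P_{j_a}(S_a)$. We call these data a *type* of the input. There are finitely many types.

For a fixed type put $b_a=P_{j_a}(S_a)$. As for any minimal finite exponential family, $p\mapsto(p(S_a))_a$ is an analytic diffeomorphism from $\{p\in\exp V:p(\Omega)=1\}$ onto an open subset of $\mathbb R^r$. Denote its inverse by $Q$. Then $q=Q(b)$ on all inputs of that type.

Suppose all the $P_j$ are translated in a common direction $h$ with $h(\Omega)=0$. The derivative of $Q(b)$ satisfies $\partial_hQ-h\in L$ and $\partial_hQ/Q\in V$. Hence
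$$\partial_hQ=h-\Pi h,\tag{2}$$
where $\Pi$ is the orthogonal projection on $L$ for the inner product $\langle x,y\rangle_Q=\sum_i x_iy_i/Q_i$.

## 3 When a generating probability is optimal

Call $S$ *good* if $P_1(S)=\overline P(S)$, that is, if $d_k(S)\le0$ for all $k$. By (1),
$$q=P_1\ \text{ if }-\ln P_1\text{ is a constant plus a nonnegative combination of indicators of good sets.}\tag{3}$$
The next criterion is the bottleneck condition of max-min fairness [5].

**Lemma 1** *Suppose each atom $i$ belongs to a good set $A_i$ with $P_{1i}=\max_{l\in A_i}P_{1l}$. Then algorithm G returns $P_1$.*

Proof. Assume $P_G=P_1$ on $B$, and let $i$ minimize $P_{1i}$ outside $B$. The ratio of any candidate $A$ is at least $P_1(A\setminus B)/|A\setminus B|\ge P_{1i}$, and $A_i$ attains $P_{1i}$. So every newly selected atom has $P_1$-value $P_{1i}$, and it receives that value. □

**Proposition 1** *With probability at least $\exp(-(m-1+o(1))N/\ln N)$, algorithm G returns $P_1$ and $q=P_1$.*

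Proof. Fix $\varepsilon>0$ and put $a=N^{-1/4}$. Split $\Omega$ into $\{1\}$, a set $R$ of $\lceil N^{3/4}\rceil$ atoms, and the remaining set $U$. Impose, for all $k\ge2$:

- $X_{11}\in N/\ln^2N+[0,1]$ and $X_{k1}\in(1+\varepsilon)N/\ln N+[0,1]$;
- $a\le X_{1i}\le2a$ and $X_{ki}\le a/2$, for $i\in R$;
- $2a\le X_{1i}\le2\ln N$ and $X_{ki}\le2\ln N$, for $i\in U$.

The last two conditions have probability $\exp(-O(N^{3/4}\ln N))$. So all three hold with probability $\exp(-(m-1)(1+\varepsilon+o(1))N/\ln N)$.

Given these conditions the variables remain independent. A standard exponential variable $X$ satisfies $\mathbb E\ln X=-\gamma$ and $\mathbb E X\ln X=1-\gamma$, where $\gamma$ is Euler's constant. By Chebyshev's inequality, with conditional probability tending to one,
$$s_j=(1+o(1))N\quad\forall j,\qquad \sum_{i\in U}d_{ki}\ln X_{1i}=-1+o(1)\quad\forall k\ge2.$$
Assume this. Then, for $k\ge2$, the vector $d_k$ is negative on $R$, and
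$$d_k(R)=-\Theta(N^{-1/2}),\qquad \max_{i\in U}|d_{ki}|\le\frac{3\ln N}N,\qquad d_k(U)=-\frac{1+\varepsilon+o(1)}{\ln N}.$$
The sets $\{i\}$ for $i\in R$, the sets $R\cup\{i\}$ for $i\in U$, and $\Omega$ are therefore good. By Lemma 1, G returns $P_1$.

To prove optimality, put $F_i=\ln X_{11}-\ln X_{1i}$ and $M=\ln X_{11}-\ln(2a)$. Then $F_1=0$, $F\ge M$ on $R$, and $0\le F\le M$ on $U$. Let $f$ equal $F/M$ on $U$ and $0$ elsewhere. For $k\ge2$,
$$M\,f\cdot d_k=d_k(U)\ln X_{11}-\sum_{i\in U}d_{ki}\ln X_{1i}=-\varepsilon+o(1)<0.$$
Every vertex of the polytope $\{g\in[0,1]^U:g\cdot d_k=f\cdot d_k\ \forall k\ge2\}$ has at most $m-1$ fractional entries. It is a convex combination of the vectors obtained by rounding them. Thus $f$ is a convex combination of indicators of sets $T\subseteq U$ with $d_k(T)\le3m\ln N/N$ for all $k$. Each $T\cup R$ is good. Hence
$$F=M(f+\mathbf 1_R)+\sum_{i\in R}(F_i-M)\mathbf 1_{\{i\}}$$
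is a nonnegative combination of indicators of good sets, and (3) gives $q=P_1$. Finally, $\varepsilon$ was arbitrary. □

This rate cannot be improved even if we only ask that some $P_j$ be optimal among the mixtures of $P_1,\dots,P_m$. That event is
$$\mathcal B:\qquad \exists j\ \ \forall k\quad (P_k-P_j)\cdot\ln P_j\ge0.$$

**Proposition 2** $\Pr(\mathcal B)\le\exp(-(m-1+o(1))N/\ln N)$.

Proof. It suffices to treat $j=1$. Fix $\varepsilon\in(0,1/10)$, and put $x=X_1$ and $a=1-\gamma-\varepsilon$. Choose $K>0$ so large that $u_i=\max(\ln x_i,-K)-a$ has mean less than $-1+2\varepsilon$. By Chernoff's bound, w.o.p.
$$s_1\le(1+\varepsilon)N,\qquad \sum_i x_i(\ln x_i-a)\ge0,\qquad \sum_i u_i\le-(1-2\varepsilon)N.$$
For the second inequality, note that the summands are bounded below and have mean $\varepsilon$.

Fix such an $x$. If $(P_k-P_1)\cdot\ln P_1\ge0$, then $P_k\cdot\ln x\ge a$, and so $X_k\cdot u\ge0$. Put $t=1/\ln N$. Since $u_i\le\ln N-1/5$, we have $1-tu_i\ge t/5$. Using $-\ln(1-z)\le z+z^2/(1-z)$ for $z<1$, we obtain for $k\ge2$
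$$\Pr(X_k\cdot u\ge0\mid x)\le\prod_i\frac1{1-tu_i}\le\exp\Big(t\sum_iu_i+t^2\sum_i\frac{u_i^2}{1-tu_i}\Big).$$
In the last sum, a term with $x_i\le\sqrt N$ is $O_K(1+x_i)$. There are at most $2\sqrt N$ other terms, each $O(\ln^3N)$. So the sum is $O_K(N)$, and the probability is at most $\exp(-(1-2\varepsilon-o(1))N/\ln N)$. Since $X_2,\dots,X_m$ are independent and $\varepsilon$ was arbitrary, the claim follows. □

## 4 Properties of the optimal face

For an envelope of finitely many nonatomic probabilities, the consistent set is their convex hull [6]. We need a finite version with exponentially small error.

We start from a fixed-dimension form of Lueker's subset sum theorem [14]. The proof follows the volume argument of [7, 14]; see [4] for growing dimension.

**Lemma 2** *Let $Y_1,\dots,Y_n\in\mathbb R^m$ be independent, with densities at least $\beta>0$ on $[-2,2]^m$. There is $c=c(m,\beta)>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, every point of $[-cn,cn]^m$ is within sup-distance $e^{-cn}$ of a subset sum of the $Y_t$.*

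Proof. Put $C=[-1,1]^m$ and $\delta=e^{-an}$, with $a>0$ small. Define
$$Z_0=[-\delta,\delta]^m,\qquad Z_t=Z_{t-1}\cup\big((Z_{t-1}+Y_t)\cap C\big).$$
Every point of $Z_t$ is within $\delta$ of a subset sum. Let $z_t=2^{-m}\operatorname{vol}Z_t$ and $\zeta=\min(z_{t-1},1-z_{t-1})$.

The increment $z_t-z_{t-1}$ lies in $[0,\zeta]$. Given the past, its mean is at least $\beta2^mz_{t-1}(1-z_{t-1})\ge\beta\zeta$. So it is at least $\beta\zeta/2$ with conditional probability at least $\beta/2$. Such a step multiplies the odds $z/(1-z)$ by at least $1+\beta/2$.

Except with exponentially small probability, there are at least $\beta n/8$ such steps among the first $\lfloor n/2\rfloor$. For small $a$, the uncovered part of $C$ then has volume less than $\delta^m$. Every point of $C$ is thus within $2\delta$ of a subset sum of these vectors.

Again except with exponentially small probability, each signed unit vector $\pm e_j$ is within $\ell_1$-distance $1/2$ of at least $a'n$ of the remaining vectors, for a constant $a'>0$. If $|x_j|>1$, subtracting an unused vector close to $\operatorname{sgn}(x_j)e_j$ decreases $\|x\|_1$ by at least $1/2$. Repeating this brings any $x$ with $\|x\|_1\le a'n/2$ into $C$. □

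**Lemma 3** *There is $c>0$ such that, w.o.p., every $p\in\mathcal M$ is at distance less than $e^{-cN}$ from the convex hull of $P_1,\dots,P_m$.*

Proof. Split $\Omega$ into three blocks of nearly equal size. We first claim that there are a constant $\rho>0$ and an exponentially small $\delta$ with the following property, w.o.p. For each block $a$ and each $x\in[-\rho,\rho]^m$, some vector $\sigma_a(x)$, equal to $\pm1$ on the block and $0$ elsewhere, satisfies
$$|\sigma_a(x)\cdot P_j-x_j|\le\delta\qquad\forall j.$$

To see this, pair the atoms of the block, leaving out at most one, and give opposite signs to the atoms of each pair. For any fixed $\varepsilon>0$, w.o.p. the resulting signed sums of the $X_{ji}$ are at most $\varepsilon N$ in absolute value, and $N/2\le s_j\le2N$. Reversing the signs of a pair $i,i'$ adds a vector $(2X_{ji}-2X_{ji'})_j$ to these sums. Lemma 2 applies to these vectors and gives the claim for small $\rho$ and $\varepsilon$. We may also assume that all $P_{ji}\le\rho/2$, which holds w.o.p.

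Let $p\in\mathcal M$. Consistency means that
$$\min_j\sigma\cdot P_j\le\sigma\cdot p\le\max_j\sigma\cdot P_j\qquad\forall\sigma\in\{\pm1\}^N.\tag{4}$$
Put $\psi_a(x)=(\sigma_a(x)-\sigma_a(0))\cdot p$. By (4), for $x,y,z\in[-\rho,\rho]^m$,
$$\min_j(x+y+z)_j-6\delta\le\psi_1(x)+\psi_2(y)+\psi_3(z)\le\max_j(x+y+z)_j+6\delta.\tag{5}$$
Write $\approx$ for equality up to $O(\delta)$. From (5), $\psi_a(x)\approx-\psi_{a'}(-x)$ whenever $a\ne a'$. As there are three blocks, all $\psi_a\approx\psi:=\psi_1$. Moreover $\psi(x)+\psi(y)\approx\psi(x+y)$ whenever the three arguments lie in the cube.

We now use a stability argument in the manner of Hyers [11]. The function $g(t)=\psi(t\rho e_j)-t\psi(\rho e_j)$ is bounded on $[0,1]$. It satisfies $g(t)\approx-g(1-t)$, and $2g(t)\approx g(2t)$ for $t\le1/2$. So $\sup|g|\le\frac12\sup|g|+O(\delta)$, that is, $g\approx0$. Adding over the coordinates gives
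$$\psi(x)\approx\lambda\cdot x,\qquad\text{where }\lambda_j=\psi(\rho e_j)/\rho.$$
Apply (5) with $y=z=0$. The choice $x=\rho e_j$ gives $\lambda_j\ge-O(\delta)$, and $x=(\rho,\dots,\rho)$ gives $\sum_j\lambda_j\approx1$.

Finally, take an atom $i$ of block $a$. Let $s$ be its sign in $\sigma_a(0)$, and let $x=(P_{ji})_j$. Reverse that sign, use $\sigma_{a'}(2sx)$ on a second block, and use $\sigma_{a''}(0)$ on the third. The resulting sign vector has inner product $O(\delta)$ with every $P_j$. By (4), $2sp_i\approx\psi(2sx)$, so $p_i\approx\sum_j\lambda_jP_{ji}$. Hence $p$ is within $O(\sqrt N\delta)$ of the convex hull. □

Lemma 3 does not control individual faces, since a thin polytope can have short edges in any direction. We now show that such faces rarely contain the optimum. The tool is integration by parts, used much as in the study of random projections onto convex cones [15].

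**Proposition 3** *There is $c>0$ such that, with $\eta=e^{-cN}$, the following hold w.o.p.*

*(i) Every unit vector of $L$ is within distance $\eta$ of $W$.*

*(ii) If $L=\{0\}$, then $\mathcal B$ occurs and $\|q-P_j\|\le\eta$ for some $j$.*

Proof. Let $\eta^6$ be the distance bound in Lemma 3. Let $\mathcal E$ be the event that the conclusion of that lemma holds, that $\mu\ge2\eta$, and that $\|P_j-P_k\|\ge1/N$ for all $j\ne k$. It holds w.o.p.

Condition on $d_2,\dots,d_m$. Then $x=P_1$ is uniform on the convex set $\{x(\Omega)=1,\ \mu>0\}$, and $\mathcal M-x$ does not depend on $x$. Let $x,x'$ lie in $\{\mu\ge\eta\}$, with optima $q,q'$. Apply (1) to $q'-x'+x$ at $x$, and to $q-x+x'$ at $x'$. Adding gives the middle inequality in
$$\|q-q'\|^2\le(q-q')\cdot(\ln q-\ln q')\le(x-x')\cdot(\ln q-\ln q')\le\|x-x'\|\,\|q-q'\|/\eta.$$
So $q$ is $1/\eta$-Lipschitz on this set. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. Applying this to each type, (2) gives $\partial_hq=h-\Pi h$ almost everywhere.

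Let $g$ be a Lipschitz function on $\{\mu\ge\eta\}$. Let $h$ be a $3/\eta$-Lipschitz vector field there, with $h(\Omega)=0$, $\|h\|\le2$, and $\partial_hg\ge0$ almost everywhere. Then, for $\beta>0$,
$$\mathbb E\big[\partial_hg\ ;\ \mu\ge2\eta,\ |g|<\beta\big]\le5N\beta/\eta.\tag{6}$$
Indeed, let $\tilde g$ be $g$ truncated to $[-\beta,\beta]$, and let $\chi$ be $\mu/\eta-1$ truncated to $[0,1]$. The field $\chi h$ has compact support and is $5/\eta$-Lipschitz. The left side of (6) is at most $\mathbb E[\chi\,\partial_h\tilde g]=-\mathbb E[\tilde g\operatorname{div}(\chi h)]$, which gives the bound.

(i) For a unit vector $\nu\perp W$, take
$$g=\nu\cdot(x-q),\qquad h=\nu q-(\nu\cdot q)q.$$
Vectors of $L$ have sum zero, so $\Pi q=0$. Therefore
$$\partial_hg=\nu\cdot\Pi h=\langle\nu q,\Pi(\nu q)\rangle_q=\|\Pi(\nu q)\|_q^2\ge0.$$
Every unit vector $\ell\in L$ satisfies $(\nu\cdot\ell)^2=\langle\Pi(\nu q),\ell\rangle_q^2\le\partial_hg/\eta$. On $\mathcal E$ we also have $|g|<\eta^6$.

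Let $\theta$ be the largest distance from $W$ of a unit vector of $L$, with $\theta=0$ if $L=\{0\}$. Summing (6) over an orthonormal basis of $W^\perp$ gives $\mathbb E[\theta^2;\mathcal E]\le5N^2\eta^4$. Markov's inequality proves (i).

(ii) For $j\neq k$, take $h=P_k-P_j$ and $g=h\cdot\ln q$. Then $\partial_hg=\|h-\Pi h\|_q^2\ge0$. On $\mathcal E$ this is at least $N^{-2}$ when $L=\{0\}$. By (6),
$$\Pr(\mathcal E,\ L=\{0\},\ |g|<\eta^2)\le5N^3\eta.$$
So w.o.p., if $L=\{0\}$, the numbers $r_k=(P_k-q)\cdot\ln q$ differ pairwise by at least $\eta^2$. They are nonnegative by (1). Let $r_j$ be the smallest.

Take a mixture $\sum_k\lambda_kP_k$ within $\eta^6$ of $q$. Then $\sum_k\lambda_kr_k\le\eta^6\|\ln q\|=O(N^{3/2}\eta^6)$, so $\sum_{k\ne j}\lambda_k=O(N^{3/2}\eta^4)$. Consequently
$$\|q-P_j\|=O(N^{3/2}\eta^4),\qquad\|\ln q-\ln P_j\|=O(N^{3/2}\eta^3).$$
For $k\ne j$ this gives $(P_k-P_j)\cdot\ln P_j\ge r_k-r_j-O(N^{3/2}\eta^3)>0$. □

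The space $L$ is rational, while $W$ is random. Their closeness forces the integer vectors of $L$ to be long.

Call $L$ *$D$-generic* if $\dim L\le m-1$ and, for every nonzero $\ell\in L$, there is a set of $2m$ atoms such that:

- $\ell$ is positive on all of them;
- the restriction of $\ell$ to any $m$ of them is not proportional to a vector with entries in $\{1,\dots,D\}$.

**Proposition 4** *There is $c>0$ such that, w.o.p., $L$ is $D$-generic for $D=\lfloor e^{cN}\rfloor$.*

Proof. Assume Proposition 3(i). The orthogonal projection $L\to W$ is then injective, so $\dim L\le m-1$.

W.o.p., for every choice of signs $\varepsilon_2,\dots,\varepsilon_m$, at least $2m$ atoms satisfy $\varepsilon_kd_{ki}\ge1/N$ for all $k\ge2$. Indeed, when all $s_j/N\in[0.9,1.1]$, it is enough that $X_{1i}\in[3,4]$ and that $X_{ki}\ge7$ or $X_{ki}\le1$ according to the sign.

Write a unit vector of $L$ as $\ell=\sum_k\alpha_kd_k+v$ with $\|v\|\le\eta$. Since $\|d_k\|\le\sqrt2$, we have $\sum_k|\alpha_k|\ge1/2$. Choosing the signs of the $\alpha_k$ shows that $\ell_i\ge1/(3N)$ on $2m$ atoms.

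We use the following estimate. Let $f\ne0$ be an integer polynomial in $n$ variables, of degree at most one in each, and let $0<t<1$. Then $\{|f|<t^n\}$ has volume at most $2nt$ in $[0,1]^n$. This follows by induction from $f=x_ng+h$. If $g=0$, apply the hypothesis to $h$. Otherwise apply it to $g$, and note that where $|g|\ge t^{n-1}$ the variable $x_n$ is confined to an interval of length $2t$.

For a set $I$ of $m$ atoms and $z\in\{1,\dots,D\}^I$, put
$$\Delta_{I,z}=\det(z,d_2|_I,\dots,d_m|_I).$$
This is such a polynomial in the $m^2$ variables $P_{ji}$, $i\in I$, whose joint density is at most $N^{m^2}$. So the probability that some $|\Delta_{I,z}|<\sqrt\eta$ is at most
$$(ND)^m\cdot2m^2N^{m^2}\eta^{1/(2m^2)}.$$
This is exponentially small if $c$ is small.

Suppose now that $\ell|_I=\alpha z$, where $I$ is among the $2m$ atoms found above. Then $\alpha\ge1/(3ND)$, and
$$\alpha|\Delta_{I,z}|=|\det(v|_I,d_2|_I,\dots,d_m|_I)|\le2^m\eta.$$
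For small $c$ this gives $|\Delta_{I,z}|<\sqrt\eta$, which has just been excluded w.o.p. □

## 5 Absence of closed forms

This section is deterministic. A finite group *involves* the alternating group $\mathfrak A_n$ if $\mathfrak A_n$ is a quotient of one of its subgroups. By the group of a finite field extension we mean the Galois group of its normal closure.

We first record a standard monodromy computation.

**Lemma 4** *Let $z_1,\dots,z_m$ be positive integers with greatest common divisor $1$ and sum $n$. Let $a_1=0$, and let $a_2,\dots,a_m,y$ be indeterminates. Put $\phi(T)=\prod_i(T+a_i)^{z_i}$. The Galois group of $\phi(T)-y$ over $\mathbb C(a_2,\dots,a_m,y)$ is the symmetric group $\mathfrak S_n$.*

Proof. It suffices to obtain $\mathfrak S_n$ over $\mathbb C(y)$ for one specialization of the $a_i$. Take them real and distinct. Apart from its zeros, $\phi$ then has $m-1$ critical points $c_l$, all simple, one between each two consecutive zeros.

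The derivatives $\partial\ln|\phi(c_l)|/\partial a_2=z_2/(c_l+a_2)$ are distinct. So after a small change of $a_2$ the values $\phi(c_l)$ are distinct. Thus $\phi-y_0$ has at least $n-1$ distinct roots for every $y_0\ne0$, and exactly $n-1$ for some $y_0$. The group therefore contains a transposition. It is transitive because $\phi(T)-y$ is irreducible.

If it were imprimitive, then $\phi=g\circ h$ for polynomials of degrees at least two [18]. For a critical value $y_0$ of $g$, the polynomial $\phi-y_0$ has at most $n-2$ distinct roots. So $0$ is the only critical value of $g$, and hence $g$ has a single distinct root. Then $\deg g$ divides every $z_i$, a contradiction. A primitive group containing a transposition is symmetric. □

We next find this polynomial in a degeneration of the equations defining $Q$.

**Proposition 5** *Let $D\ge4$, and consider a type whose space $L$ is nonzero and $D$-generic. The extension $\mathbb C(Q_1,\dots,Q_N)/\mathbb C(b_1,\dots,b_r)$ is finite, and its group involves $\mathfrak A_n$ for some $n>D$.*

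Proof. Put $\kappa=\dim L$. Let $p_1,\dots,p_N$ be the coordinate functions on $\exp V$, and define
$$\mathsf E=\mathbb C(p_1,\dots,p_N),\qquad\mathsf F=\mathbb C(v\cdot p:\ v\in V).$$
The functions $s=p(\Omega)$ and $b_a=p(S_a)/s$ are coordinates on $\exp V$. So $\mathsf F=\mathbb C(b)(s)$ has transcendence degree $N-\kappa$, and $\mathsf E=\mathbb C(Q)(s)$.

Each integer vector $u\in L$ gives the relation $\prod_ip_i^{u_i}=1$. Hence $\mathsf E$ also has transcendence degree $N-\kappa$. Therefore $\mathsf E/\mathsf F$ and the extension in the statement are finite and have the same group.

*Step 1: a weight vector.* Choose $\kappa$ atoms whose coordinates are independent on $L$, and let $I_+$ consist of $\kappa-1$ of them. The vectors of $L$ vanishing on $I_+$ are the multiples of an integer vector $\ell\ne0$.

By genericity, $\ell$ is positive on a set $I_0$ of $m$ atoms and has the form $\ell|_{I_0}=gz$. Here $g$ is a positive integer, and the $z_i$ are integers with greatest common divisor $1$ and sum $n>D$. Let $I_-=\Omega\setminus(I_+\cup I_0)$.

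Some $w\in V$ is positive on $I_+$, zero on $I_0$ and negative on $I_-$. Otherwise Motzkin's theorem of the alternative gives a nonzero $u\in L$ with $u\ge0$ on $I_+$ and $u\le0$ on $I_-$. This $u$ has at most $\kappa-1+m<2m$ positive entries, against genericity. Since $V$ is rational, we may take $w$ integer.

*Step 2: rescaling.* Fix $i_0\in I_0$. Restriction to $I_+\cup\{i_0\}$ is bijective on $L$. So $V$ has a basis of the form
$$e_i-\frac{\ell_i}{\ell_{i_0}}e_{i_0}-\sum_{j\in I_+}c_{ij}e_j,\qquad i\notin I_+\cup\{i_0\}.$$
Adjoin an indeterminate $\tau$. As $w\in V$, the substitution $p_i\mapsto\tau^{w_i}p_i$ is an automorphism of $\mathsf E(\tau)$. It maps $\mathsf F(\tau)$ onto the field $\mathsf F'$ generated by $\tau$ and the $N-\kappa$ elements
$$\xi_i=p_i-\frac{\ell_i}{\ell_{i_0}}\tau^{-w_i}p_{i_0}-\sum_{j\in I_+}c_{ij}\tau^{w_j-w_i}p_j.$$
Thus $\mathsf E(\tau)/\mathsf F'$ has the same group as $\mathsf E/\mathsf F$.

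Put $t=p_{i_0}/\ell_{i_0}$, and $a_i=p_i/\ell_i-t$ for $i\in I_0$. At $\tau=0$ the elements $\xi_i$ become $p_i$ for $i\in I_-$, and $\ell_ia_i$ for $i\in I_0\setminus\{i_0\}$. Let $\bar{\mathsf F}$ be the field these values generate over $\mathbb C$.

*Step 3: the limit equation.* Put $\phi(T)=\prod_{i\in I_0}(T+a_i)^{z_i}$ and $y=\phi(t)$. The relation given by $\ell$ is
$$y^g\prod_{i\in I_0}\ell_i^{\ell_i}\prod_{i\in I_-}p_i^{\ell_i}=1.\tag{7}$$
Since $\ell(\Omega)=0$, some $i_1\in I_-$ has $\ell_{i_1}<0$. Let $\mathsf F_0$ be obtained from $\bar{\mathsf F}$ by replacing the generator $p_{i_1}$ with $y$. By (7), the field $\bar{\mathsf F}(y)=\mathsf F_0(p_{i_1})$ is algebraic over $\bar{\mathsf F}$ and cyclic over $\mathsf F_0$.

The element $t$ is algebraic over this field, and hence so are the $p_i$ with $i\in I_0$. The same holds for each $i\in I_+$, by the relation given by an integer vector of $L$ whose support meets $I_+$ exactly in $i$. So $\mathsf E$ is algebraic over both $\bar{\mathsf F}$ and $\mathsf F_0$. Each of these two fields was given by $N-\kappa$ generators, which must therefore be algebraically independent.

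By Lemma 4, $\phi(T)-y$ has group $\mathfrak S_n$ over $\mathsf F_0$. Its group over the cyclic extension $\bar{\mathsf F}(y)$ then contains $\mathfrak A_n$. In particular it is irreducible there.

*Step 4: lifting the group.* The $\tau$-adic valuation has residue field $\mathsf E$ on $\mathsf E(\tau)$. On $\mathsf F'$ its residue field is $\bar{\mathsf F}$, because the residues of the $\xi_i$ are algebraically independent.

Extend the valuation to the normal closure of $\mathsf E(\tau)/\mathsf F'$, and call its residue field $\bar{\mathsf M}$. For a finite Galois extension of valued fields with residue characteristic zero, the residue extension is Galois, and its group is a quotient of the decomposition subgroup [17, Ch. II, §9]. So $\bar{\mathsf M}/\bar{\mathsf F}$ is Galois, and its group is a quotient of a subgroup of the group of $\mathsf E/\mathsf F$.

The field $\bar{\mathsf M}$ contains $t$, so it contains the splitting field of $\phi(T)-y$ over $\bar{\mathsf F}(y)$. By Step 3, its group involves $\mathfrak A_n$. □

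The passage from groups to algorithms uses the classical arguments of Abel and Liouville (cf. [8, 19]).

**Proposition 6** *For a type as in Proposition 5, the inputs of that type on which a given closed-form algorithm of degree $D$ can return $H(q)$ form a null set.*

Proof. There are countably many finite sequences of instructions. If the claim fails, one sequence gives $H(q)$, for suitable choices of roots, on a set $Z$ of inputs of the type with positive outer measure.

*Step 1: analytic functions.* We may shrink $Z$, keeping positive outer measure, so that it lies in a ball on which $Q(b)$ is defined and the computed numbers agree on $Z$ with analytic functions $f_1,f_2,\dots$ on the ball.

This follows by induction, because the zero set of a nonzero analytic function is null. For a division or a logarithm, pass to a ball where the argument is nonzero or positive. For a root, take the squarefree part of the polynomial over the fraction field of the analytic functions. Pass to a ball where its denominators, leading coefficient and discriminant do not vanish. The real roots are analytic there, and one of them is chosen on a subset of positive outer measure.

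For the same reason, the last function equals $H(Q(b))$ on the whole ball.

*Step 2: a tower of fields.* Let $\mathsf K_0$ be the field of complex rational functions of the input, and let $\mathsf K_t=\mathsf K_{t-1}(f_t)$. Each $\mathsf K_t$ is closed under partial derivatives. By (2) and $\ln Q\in V$,
$$\partial_hH(Q)=-(h-\Pi h)\cdot\ln Q=-h\cdot\ln Q.$$
So the last field contains every $\ln(Q_i/Q_1)$. After further exponential steps it contains every $Q_i$.

Let $\mathcal C$ be the class of finite groups not involving $\mathfrak A_n$, with $n>D$ as in Proposition 5. Since $\mathfrak A_n$ is simple, $\mathcal C$ is closed under subgroups, quotients and extensions. Every algebraic step $\mathsf K_t/\mathsf K_{t-1}$ has its group in $\mathcal C$:

- For a root step, the group embeds in $\mathfrak S_D$, whose order is less than $n!/2$.
- If a logarithm $f_t$ is algebraic of degree $e$, all its conjugates have the same derivatives. So $ef_t-\operatorname{Tr}f_t$ is constant, and the step is trivial.
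- If an exponential $f_t$ is algebraic of degree $e$, all its conjugates have the same logarithmic derivatives. So $f_t^e/\operatorname{Norm}f_t$ is constant, and the step is cyclic.

*Step 3: the contradiction.* Let $\mathsf M$ be the normal closure of $\mathbb C(Q)/\mathbb C(b)$, with group $\Gamma$. Let $\Gamma^*$ be the smallest normal subgroup with $\Gamma/\Gamma^*\in\mathcal C$. It is nontrivial by Proposition 5. It has no nontrivial quotient in $\mathcal C$, because the analogous subgroup of $\Gamma^*$ is normal in $\Gamma$ and $\mathcal C$ is closed under extensions.

Put $\Gamma_t=\operatorname{Gal}(\mathsf M\mathsf K_t/\mathsf K_t)\le\Gamma$. The $b_a$ are independent affine functions of the input, as common translations of the $P_j$ show. So $\mathsf K_0/\mathbb C(b)$ is purely transcendental and $\Gamma_0=\Gamma$.

A transcendental step does not change $\Gamma_t$. At an algebraic step, $\Gamma_t$ contains a normal subgroup of $\Gamma_{t-1}$ with quotient in $\mathcal C$. By induction $\Gamma^*\le\Gamma_t$ for all $t$.

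Hence $\Gamma^*$ fixes every $Q_i$. Being normal, it also fixes all their conjugates, so it is trivial. This is a contradiction. □

## 6 Comparing the algorithms

**Proof of Theorem 1.**

(c) An algorithm that returns $q$ can go on to compute $H(q)$, so it suffices to consider the value. Take $D$ from Proposition 4. Outside an event of exponentially small probability, which does not depend on the algorithm, Propositions 3 and 4 both apply.

By Proposition 6, success then requires $L=\{0\}$, up to a null set. By Proposition 3(ii), it therefore requires $\mathcal B$. Proposition 2 gives the bound, since the exceptional probability is of smaller order.

(b) The lower bound is Proposition 1, and the upper bound follows from (c).

(a) For the upper bound, suppose that J returns $q$. As in (c), outside an event of exponentially small probability we have $\|q-P_j\|\le\eta$ for some $j$.

The values assigned by J are nondecreasing [3, Property 2], and every set $B$ it forms is tight, by telescoping. So $S=\{i:q_i\le1/N\}$ is tight. Outside another event of exponentially small probability,
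$$\{i:X_{ji}\le0.9\}\subseteq S\subseteq\{i:X_{ji}\le1.1\}.$$
For a standard exponential $X$ we have $\mathbb E[X;X\le1.1]<0.31$ and $\Pr(X\le0.9)>0.59$. Chernoff's bound then gives $q(S)<0.4$ and $P_k(S)>0.5$ for $k\ne j$, except with exponentially small probability. This contradicts tightness.

For the lower bound, all entries of $P_1$ are at least $1/(2N)$ with probability $2^{1-N}$. They are almost surely distinct. Let $B_r$ consist of the $r$ atoms with the smallest $P_1$-values.

Given $P_1$, for each $k\ge2$ the numbers $P_k(B_r)$, $1\le r<N$, are distributed as the order statistics of $N-1$ uniform variables. With probability $(N-1)!\,(2N)^{1-N}=e^{-O(N)}$ they satisfy
$$\frac{r-1}{2N}<P_k(B_r)\le\frac r{2N}\qquad(1\le r<N).$$
So all the $B_r$ are good with probability at least $e^{-O(N)}$. In that case $q=P_1$ by (3). Moreover
$$\overline P(B_{r-1}\cup A)-\overline P(B_{r-1})\ge P_1(A)$$
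for every $A$ disjoint from $B_{r-1}$, with equality for $A=B_r\setminus B_{r-1}$. Hence J selects the atoms one at a time and returns $P_1$. □

## 7 Conclusions

On upper envelopes of a fixed number $m\ge2$ of independent uniform probabilities, passing from algorithm J to algorithm G reduces the exponent of the success probability from order $N$ to $(m-1+o(1))N/\ln N$. No closed-form algorithm of degree at most $e^{cN}$ reduces its leading term further. Apart from an exponentially rare event, such an algorithm can succeed only when one of the generating probabilities already has the largest entropy among their mixtures.

The result is asymptotic and concerns exact answers on real inputs. It does not limit numerical approximation. Nor does it predict the percentages in [3], where the random generator is not specified. The second-order term of the exponent, and the case where $m$ grows with $N$, are not treated here.
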